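\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{Periodic Extremals of Prescribed Noether Energy\\
for Higher-order Variational Problems with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every regular energy level of a natural mechanical system in a potential well
carries a periodic motion. We prove a version of this theorem with time delays,
in which the energy is the Noether constant of time translation. The Lagrangian
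is the difference of a convex kinetic term of quadratic growth, of any order,
and a coercive potential $V\geq0$ with $|\nabla V|\leq C(1+V)$. Both terms may
have delayed arguments. When the ratios of the delays are fixed, every regular
level above the bottom of the well carries a nonconstant periodic extremal for
almost every size of the delays. Exceptional delays do occur: for a certain
harmonic oscillator with delay, no positive level carries a periodic motion.
For kinetic terms with constant coefficients, further conditions on the
potential give results for every delay. In particular, for even polynomial
potentials of degree at least four that satisfy an isoperimetric condition,
every real number is the energy of infinitely many periodic extremals.
\end{abstract}

\section{Introduction}

By Noether's theorem, a Lagrangian that does not depend on time has a conserved
energy. Mechanics uses this law to study the motions one energy level at a time,
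and the first question about a level is whether it contains a periodic motion.
For kinetic energy minus potential energy, the answer is yes on every compact
regular level. This goes back to Seifert \cite{Sei}, and was proved in general
by Bolotin \cite{Bol}, Gluck and Ziller \cite{GZ}, Hayashi \cite{Hay} and Benci
\cite{Ben}. Weinstein \cite{Wei} and Rabinowitz \cite{Rab} obtained the
corresponding theorems for convex and star-shaped levels.

Noether theorems with time delay were proposed in \cite{FT,FOT}. Frederico and
Lazo \cite{FL} treat higher-order isoperimetric problems, and end by
interpreting the constant of time translation as an energy. Their variational
theorem concerns the extremals that satisfy an additional equation. Along a
general extremal the local expression is not constant \cite{DKM}. One has to add
an integral over the delay interval, as is done in electrodynamics \cite{WF} and
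for convolution equations \cite{BS}.

Here we ask whether the levels of this energy carry periodic motions. The
classical proofs rest on the compactness of the level and on the freedom to
reparametrize time, and both are lost with a delay. Earlier work on periodic
solutions ties the period to the delay \cite{KY,AFS}, studies bifurcation from
an equilibrium \cite{Lu}, or takes the delay small \cite{AS}. For travelling
waves in lattices, which solve variational equations with delay, one usually
prescribes the period \cite{Pan}. We know of no earlier existence theorem at
prescribed energy for these systems.

Our main result, Theorem~\ref{thm:main}, says that under hypotheses (H1) and
(H2) below the classical conclusion holds \emph{on every regular level above the
bottom of the well, for almost every delay}. The dimension, the order and the
number of delays are arbitrary. Nothing is assumed small, and the potential need
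not be convex or symmetric. The word ``almost'' cannot be removed, even for a
strictly convex quadratic potential in one degree of freedom
(Example~\ref{ex:harmonic}).

The proof rests on two observations. First, if time is measured in units of the
delay, then the action is a monotone function of the delay. This bounds the
kinetic part of the action for almost every delay. Second, Noether's
conservation law turns that bound into a bound on the period. The use of
monotonicity is Struwe's method \cite{Str}. It was applied to the energy in
\cite{Con} and to a wave speed in \cite{SB}, and it was combined with Fatou's
lemma in \cite{CZ}, among others. The linking construction is of the type used
in \cite{Rab,BPV}.

Section~\ref{sec:prelim} fixes the hypotheses and derives the conservation law.
Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:every} gives
results for every delay, for kinetic terms with constant coefficients: an
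existence theorem for superquadratic and subquadratic potentials
(Theorem~\ref{thm:every}), and an isoperimetric criterion for infinitely many
periodic motions on every level (Theorem~\ref{thm:many}).
Section~\ref{sec:ex} contains two examples.

\section{Preliminaries}
\label{sec:prelim}

Fix integers $n,m,d\geq1$ and ratios $0=\rho_0<\rho_1<\dots<\rho_d=1$. For
$\tau>0$ the delays are $\tau_i=\rho_i\tau$, so $d=1$ is the case of a single
delay. For $q:\R\to\R^n$ put
$$
[q]_\tau(t)=\bigl(q(t),q(t-\tau_1),\dots,q(t-\tau_d)\bigr).
$$
We consider the action $\int F\bigl([q]_\tau,[q^{(m)}]_\tau\bigr)\,dt$, where
$$
F(X,W)=K(X,W)-V(X),\qquad X=(x_0,\dots,x_d),\quad W=(w_0,\dots,w_d).
$$
The hypotheses are the following, with constants $c_0,C_0>0$.
\begin{itemize}
\item[(H1)] $K\in\mathcal C^2$, $K(X,0)=0$, $K_W(X,0)=0$, and, for all $X$, $W$
and $Z=(z_0,\dots,z_d)$,
$$
K_{WW}Z\cdot Z\geq c_0|z_0|^2,\qquad |K_{WW}|\leq C_0,\qquad
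|K_{XW}|\leq C_0|W|.
$$
\item[(H2)] $V\in\mathcal C^1$, $V\geq0$, $|\nabla V|\leq C_0(1+V)$, and
$V(X)\to\infty$ as $|x_0|\to\infty$, uniformly in $x_1,\dots,x_d$.
\end{itemize}
Throughout, $C$ denotes a constant that may change from line to line.
Integrating (H1) along rays gives
\begin{equation}
\label{eq:K}
\tfrac{c_0}{2}|w_0|^2\leq K\leq C|W|^2,\qquad W\cdot K_W\geq c_0|w_0|^2,\qquad
|K_W|\leq C|W|,\qquad |K_X|\leq C|W|^2.
\end{equation}
The \emph{potential at rest} is $V_0(x)=V(x,\dots,x)$.

Along a function $q$ we write $w=q^{(m)}$, $X=[q]_\tau$ and $W=[w]_\tau$. An
expression such as $F_{x_i}(t)$ is evaluated at $(X(t),W(t))$. The Sobolev
spaces are $\W^{k,s}$, and $\langle\cdot\rangle$ is the mean of a periodic
function.

\begin{definition}[Extremals with time delay]
An \emph{extremal} is a function $q\in\W^{m+1,2}_{\rm loc}(\R,\R^n)$ that
satisfies, in the sense of distributions, the Euler--Lagrange equation
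\begin{equation}
\label{eq:EL}
(-1)^mp^{(m)}=f,\qquad\text{where}\quad
p(t)=\sum_{i=0}^dF_{w_i}(t+\tau_i),\quad
f(t)=-\sum_{i=0}^dF_{x_i}(t+\tau_i).
\end{equation}
\end{definition}

Along an extremal $f$ is continuous, so $p\in\mathcal C^m$. The constant
extremals are the critical points of $V_0$. Put
$$
\psi^l=(-1)^{m-l}p^{(m-l)},\qquad
\phi_i(t)=F_{x_i}(t)\cdot\dot q(t-\tau_i)+F_{w_i}(t)\cdot\dot w(t-\tau_i).
$$
The next statement is the form that the nonlocal conservation laws of
\cite{WF,BS} take in our setting.

\begin{theorem}[Conservation of energy with time delay]
\label{thm:noether}
Along every extremal the \emph{energy}
\begin{equation}
\label{eq:energy}
\En=\sum_{l=1}^m\psi^l(t)\cdot q^{(l)}(t)-F(t)
-\sum_{i=1}^d\int_t^{t+\tau_i}\phi_i(s)\,ds
\end{equation}
is independent of $t$. For a constant extremal $x$ it equals $V_0(x)$. For a
periodic extremal it equals
\begin{equation}
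\label{eq:mean}
\bar\En[q]:=m\langle W\cdot K_W\rangle-\langle F\rangle
-\sum_{i=1}^d\tau_i\langle\phi_i\rangle .
\end{equation}
\end{theorem}

\begin{proof}
All terms of \eqref{eq:energy} are locally absolutely continuous. Since
$\dot\psi^l=-\psi^{l-1}$ and $\psi^0=f$, the first sum has derivative
$p\cdot\dot w-f\cdot\dot q=\sum_{i=0}^d\phi_i(t+\tau_i)$. Also
$\frac{d}{dt}F=\sum_{i=0}^d\phi_i(t)$. Hence $\dot\En=0$. For periodic $q$,
integration by parts gives
$\langle\psi^l\cdot q^{(l)}\rangle=\langle p\cdot w\rangle
=\langle W\cdot K_W\rangle$. Averaging \eqref{eq:energy} then gives
\eqref{eq:mean}.
\end{proof}

\begin{remark}
For $d=1$, the additional equation imposed in \cite{FL} is $\phi_1\equiv0$.
When it holds, $-\En$ is the DuBois--Reymond constant of that paper.
\end{remark}

\begin{problem}[The periodic problem of prescribed energy]
\label{pb}
Given $\tau>0$ and $E\in\R$, find a nonconstant periodic extremal, of any
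period, with $\En=E$.
\end{problem}

\section{Periodic extremals of prescribed energy for almost every time delay}
\label{sec:main}

In this section (H1) and (H2) hold.

\subsection{Maupertuis' principle with time delay}

We describe a function of period $\tau T$ by a $1$-periodic function $y$,
through $q(t)=y(t/(\tau T))$. Put $\mu=\tau^{-m}$. The action of $F+E$ over one
period, divided by $\tau$, is
\begin{equation}
\label{eq:A}
A_{\mu,E}(y,T)=T\int_0^1\Bigl(F\bigl([y]_{1/T},\,\mu T^{-m}[y^{(m)}]_{1/T}\bigr)
+E\Bigr)ds=\mathcal K+ET-\mathcal V,
\end{equation}
where $\mathcal K=T\langle K\rangle$ and $\mathcal V=T\langle V\rangle$. The
delay now enters only through $\mu$. Put
$$
\kappa=T^{1-2m}\|y^{(m)}\|_2^2,\qquad \tilde y=y-\langle y\rangle .
$$
The parameters will range over a fixed rectangle
$$
\Pi=[\mu_1,\mu_2]\times[E_1,E_2],\qquad \mu_1>0,\quad E_1>\min V_0 .
$$
By \eqref{eq:K}, on $\Pi$ we have
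\begin{equation}
\label{eq:mono}
C^{-1}\kappa\leq\mathcal K\leq C\kappa,\qquad
\partial_\mu A\geq c_0\mu_1\kappa,\qquad \partial_EA=T .
\end{equation}

The functional $A$ need not be differentiable in $T$ on its natural space
$\W^{m,2}$, because $y^{(m)}$ is shifted by $\rho_i/T$. If $y\in\W^{m+1,2}$,
however, we can differentiate under the integral in \eqref{eq:A}, and we find
\begin{equation}
\label{eq:dT}
\partial_TA=\langle F\rangle+E-m\langle W\cdot K_W\rangle
+\sum_{i=1}^d\tau_i\langle\phi_i\rangle=E-\bar\En[q].
\end{equation}
We therefore work first in finite dimensions. For $N\geq1$, let $Y_N$ be the
space of $1$-periodic trigonometric polynomials of degree at most $N$, with
values in $\R^n$. Let $Y_\infty$ be the space of all $1$-periodic functions of
class $\W^{m+1,2}$.

\begin{definition}
For $1\leq N\leq\infty$, a pair $(y,T)\in Y_N\times(0,\infty)$ is
\emph{$N$-critical} for $A_{\mu,E}$ if $\partial_TA=0$ and
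$\partial_yA\cdot h=0$ for all $h\in Y_N$.
\end{definition}

By \eqref{eq:dT} and Theorem~\ref{thm:noether}, the $\infty$-critical pairs are
exactly the periodic extremals of energy $E$. A constant extremal of energy $E$
has $A=0$. So \emph{an $\infty$-critical pair with $A>0$ solves
Problem~\ref{pb}}.

In the next two lemmas $(\mu_j,E_j)\to(\mu,E)$ in $\Pi$, and
$A_j=A_{\mu_j,E_j}$.

\begin{lemma}[Loops of positive action do not collapse]
\label{lem:bounds}
Suppose that $\inf_jA_j(y_j,T_j)>0$, that $T_j$ is bounded, and that
$$
\|y_j^{(m)}\|_2\leq CT_j^{m-1/2}+o(1),\qquad
\partial_yA_j(y_j,T_j)\cdot\tilde y_j\to0 .
$$
Then $\inf_jT_j>0$, and $y_j$ is bounded in $\W^{m,2}$.
\end{lemma}

\begin{proof}
Since the action is positive, $\mathcal V_j\leq C(\kappa_j+T_j)$. We have
$$
\partial_yA\cdot\tilde y
=T\int_0^1\Bigl(W\cdot K_W+(K_X-\nabla V)\cdot[\tilde y]_{1/T}\Bigr)ds .
$$
So \eqref{eq:K} and (H2) give
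$$
c_0\mu_1^2\kappa_j\leq o(1)+C\|\tilde y_j\|_\infty(\kappa_j+T_j).
$$
Suppose that $T_j\to0$ along a subsequence. Then
$\|\tilde y_j\|_\infty\leq C\|y_j^{(m)}\|_2\to0$, and hence $\kappa_j\to0$. It
follows that $A_j\leq C(\kappa_j+T_j)\to0$, a contradiction.

Thus $\inf T_j>0$. Consequently $\kappa_j$, $\|\tilde y_j\|_\infty$ and
$\mathcal V_j/T_j$ are bounded. The coercivity in (H2) now bounds
$\langle y_j\rangle$.
\end{proof}

\begin{lemma}[Limits of critical pairs]
\label{lem:limit}
Let $(y_j,T_j)$ be $N_j$-critical for $A_j$, where $N_j\to\infty$ and the value
$N_j=\infty$ is allowed. Suppose that $\inf_jA_j(y_j,T_j)>0$, and that
$\kappa_j$ and $T_j$ are bounded. Then a subsequence converges in
$\mathcal C^m\times(0,\infty)$ to an $\infty$-critical pair of $A_{\mu,E}$ with
positive action.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bounds}, the periods stay in a compact subset of
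$(0,\infty)$, and the functions $q_j$ are bounded in $\W^{m,2}$ over a period.
We drop the index, and take integrals and norms over one period. We have
\begin{equation}
\label{eq:test}
\int\dot p\cdot\dot w=-\int f\cdot\ddot q .
\end{equation}
For finite $N_j$ this is the equation $\partial_yA\cdot y''=0$. For
$N_j=\infty$ it follows from \eqref{eq:EL} by $m-1$ integrations by parts. On
the other hand, (H1) gives
$$
\int\dot p\cdot\dot w=\int\bigl(K_{WW}\dot W+K_{WX}\dot X\bigr)\cdot\dot W
\geq c_0\|\dot w\|_2^2-C\|w\|_\infty\|\dot q\|_2\|\dot w\|_2 .
$$
The norms $\|w\|_2$ and $\|\dot q\|_2$ are bounded, and $w$ has mean zero.
Therefore
$$
\|w\|_\infty\leq C\|\dot w\|_2^{1/2},\qquad
\|f\|_2\leq C(1+\|w\|_\infty),\qquad \|\ddot q\|_2\leq C\|\dot w\|_2 .
$$
With \eqref{eq:test} this gives
$\|\dot w\|_2^2\leq C(1+\|\dot w\|_2^{1/2})\|\dot w\|_2$. So $y_j$ is bounded in
$\W^{m+1,2}$.

Along a subsequence, $T_j\to T>0$, and $y_j\to y$ in $\mathcal C^m$ and weakly
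in $\W^{m+1,2}$. The shifted derivatives of order at most $m$ converge
uniformly, and those of order $m+1$ converge weakly in $L^2$. Hence the actions
converge, and $\partial_yA\cdot h=0$ for every trigonometric polynomial $h$. By
density this holds for every $h\in Y_\infty$. Finally, \eqref{eq:dT} is affine
in the derivatives of order $m+1$, so the equation $\partial_TA=0$ also passes
to the limit.
\end{proof}

\subsection{A minimax principle that is monotone in the time delay}

We use the quantitative deformation lemma \cite[Lemma~2.3]{Wil}, which reads as
follows. Let $A$ be a $\mathcal C^1$ function on a Banach space, let $S$ be a
subset, and let $c\in\R$ and $\varepsilon,\delta>0$. Suppose that
$\|A'\|\geq8\varepsilon/\delta$ on the set
$$
\{|A-c|\leq2\varepsilon\}\cap\{\operatorname{dist}(\cdot,S)\leq2\delta\}.
$$
Then there is a continuous map of the space into itself that is the identity
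outside this set, does not increase $A$, and sends
$S\cap\{A\leq c+\varepsilon\}$ into $\{A\leq c-\varepsilon\}$.

\begin{theorem}[Existence along increasing segments]
\label{thm:segment}
There are constants $\alpha,\beta,M>0$, depending only on $F$, the ratios
$\rho_i$ and $\Pi$, with the following property. Let
$\lambda\mapsto(\mu(\lambda),E(\lambda))$, $0\leq\lambda\leq1$, be an affine
path in $\Pi$ with slopes $\mu'=a>0$ and $E'=b>0$. Then there is a measurable
function $D:[0,1]\to[0,\infty]$, with $\int_0^1D\leq M$, such that whenever
$D(\lambda)<\infty$ the functional $A_{\mu(\lambda),E(\lambda)}$ has an
$\infty$-critical pair with
$$
\alpha\leq A\leq\beta,\qquad a\kappa+bT\leq D(\lambda).
$$
\end{theorem}

\begin{proof}
For finite $N$, we identify $Y_N\times(0,\infty)$ with a normed space, using
the $\W^{m,2}$ norm on $Y_N$ and the coordinate $\log T$. On this space $A$ is
of class $\mathcal C^1$.

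\emph{Step 1: linking.} Choose $x_*$ with $V_0(x_*)<E_1$. For $r>0$ put
$$
\Sigma=\{(y,T):\langle y\rangle=x_*,\ \|y^{(m)}\|_2=r\}.
$$
If $r$ is small, there is $\delta_0>0$ such that
$V([y]_{1/T})\leq E_1-\delta_0$ for all $(y,T)\in\Sigma$. Hence, for some
$\alpha>0$,
$$
A\geq\tfrac{c_0}{2}\mu_1^2r^2T^{1-2m}+\delta_0T\geq\alpha\qquad\text{on }\Sigma .
$$
Fix a unit vector $e\in\R^n$. On the cylinder
$Q=\{(\xi,u)\in\R^n\times\R:|\xi|\leq\Lambda,\ 0\leq u\leq\Lambda\}$ define
$\gamma_0(\xi,u)=(y,T)$ by
$$
y(s)=x_*+\xi+u\,e\sin2\pi s,\qquad T=T_0+(C_1u^2)^{1/(2m)} .
$$
Here $T_0=\alpha/(2E_2)$, and $C_1$ is chosen by \eqref{eq:mono} so that
$\mathcal K\leq C_1u^2T^{1-2m}$ for these loops. Thus $\mathcal K\leq T$.

On the face $u=0$ we have $A\leq E_2T_0=\alpha/2$. On the rest of $\partial Q$
we have $\max(|\xi|,u)=\Lambda$. The identity
$$
|y(s)-x_*|^2+|y(-s)-x_*|^2=2|\xi|^2+2u^2\sin^22\pi s
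$$
then shows that $|y-x_*|\geq\Lambda/2$ on at least one third of a period. For
large $\Lambda$, (H2) gives $\langle V\rangle\geq E_2+1$, and so
$A\leq\mathcal K-T\leq0$. Therefore $A\circ\gamma_0\leq\alpha/2$ on
$\partial Q$.

Let $\mathcal G_N$ be the set of continuous maps
$\gamma:Q\to Y_N\times(0,\infty)$ that equal $\gamma_0$ on $\partial Q$. Put
$b_m=(2\pi)^m/\sqrt2$, and take $\Lambda>r/b_m$. The composition of
$\gamma\in\mathcal G_N$ with the map
$$
(y,T)\mapsto\bigl(\langle y\rangle-x_*,\ \|y^{(m)}\|_2/b_m\bigr)
$$
is the identity on $\partial Q$. By Brouwer's theorem it takes the value
$(0,r/b_m)$, which means that $\gamma(Q)$ meets $\Sigma$. Write $A_\lambda$ for
$A_{\mu(\lambda),E(\lambda)}$. We conclude that
$$
\alpha\leq c_N(\lambda):=\inf_{\gamma\in\mathcal G_N}\max_QA_\lambda\circ\gamma
\leq\beta:=\max_QA_{\mu_2,E_2}\circ\gamma_0 .
$$

\emph{Step 2: critical pairs in finite dimensions.} Put $B=a\kappa+bT$ and
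$\nu=\min(1,c_0\mu_1)$. By \eqref{eq:mono},
\begin{equation}
\label{eq:increment}
A_{\lambda+h}-A_\lambda\geq\nu hB\qquad(h>0).
\end{equation}
So $c_N$ is nondecreasing. Let $\lambda\in(0,1)$ be a point where it is
differentiable. Put $c=c_N(\lambda)$, $c'=c_N'(\lambda)$ and
$S=\{\nu B\leq c'+2\}$.

For small $h>0$, set $\varepsilon=(c'+1)h$, and choose
$\gamma\in\mathcal G_N$ with $A_{\lambda+h}\circ\gamma\leq c+\varepsilon$. By
\eqref{eq:increment}, $A_\lambda\leq c+\varepsilon$ on $\gamma(Q)$, and
$A_\lambda\leq c-h$ on $\gamma(Q)\setminus S$. Suppose that the deformation
lemma applied to $A_\lambda$ with $\delta=\sqrt\varepsilon$. The deformation
would fix $\gamma(\partial Q)$, and would turn $\gamma$ into an element of
$\mathcal G_N$ on which $A_\lambda\leq c-h$. This contradicts the definition of
$c$.

So the hypothesis of the deformation lemma fails for every small $h$. Letting
$h\to0$, we obtain a sequence in $Y_N\times(0,\infty)$ along which
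$$
A_\lambda\to c,\qquad A_\lambda'\to0,\qquad \operatorname{dist}(\cdot,S)\to0 .
$$
Both $\kappa$ and $T$ are bounded on $S$, so this sequence satisfies the
hypotheses of Lemma~\ref{lem:bounds}. Since $Y_N$ has finite dimension, a
subsequence converges. Its limit is an $N$-critical pair with $A_\lambda=c$ and
$\nu B\leq c_N'(\lambda)+2$.

\emph{Step 3: passage to the limit.} Put
$D(\lambda)=\nu^{-1}(\liminf_Nc_N'(\lambda)+2)$ at the points of $(0,1)$ where
all the $c_N$ are differentiable. Put $D=\infty$ on the remaining null set.
Since $\int_0^1c_N'\leq\beta$, Fatou's lemma gives
$\int_0^1D\leq M:=(\beta+2)/\nu$. If $D(\lambda)<\infty$, we apply
Lemma~\ref{lem:limit} along a sequence of $N$ that realizes the lower limit.
\end{proof}

\subsection{The existence theorem with time delay}

To prescribe the energy exactly we must let $b\to0$ in
Theorem~\ref{thm:segment}, and then the bound on $T$ is lost. The conservation
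law restores it. A very long loop with bounded kinetic action is almost at rest
somewhere, and its energy can be read off at that place.

\begin{lemma}[Long extremals of bounded kinetic action]
\label{lem:long}
Fix $\tau>0$. Let $q_j$ be extremals with periods $P_j\to\infty$ and energies
$\En_j\to E$. Suppose that
$$
\int_0^{P_j}|q_j^{(m)}|^2\,dt\leq C,\qquad \langle V([q_j]_\tau)\rangle\leq C .
$$
Then $E$ is a critical value of $V_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a place of rest.} The nonnegative periodic functions
$V(X_j)+P_j|w_j|^2$ have bounded means. By the weak type Hardy--Littlewood
maximal inequality, we can translate each $q_j$ in time so that
\begin{equation}
\label{eq:maximal}
\int_{-L}^L\bigl(V(X_j)+P_j|w_j|^2\bigr)\,dt\leq CL\qquad\text{for all }L>0 .
\end{equation}
In particular $w_j\to0$ in $L^2_{\rm loc}$. So the difference between $q_j$ and
its Taylor polynomial of degree $m-1$ at $0$ tends to zero in
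$\mathcal C^{m-1}_{\rm loc}$.

By \eqref{eq:maximal} and (H2), $|q_j|\leq C$ on a subset of $[-1,1]$ of
measure at least $1$. The coefficients of the Taylor polynomials are therefore
bounded. Along a subsequence, $q_j$ converges in $\mathcal C^{m-1}_{\rm loc}$
to a polynomial $q_*$, and $\int_{-L}^LV([q_*]_\tau)\leq CL$ for all $L$. By
coercivity, $q_*$ is a constant $x$.

By \eqref{eq:K}, $p_j\to0$ in $L^2_{\rm loc}$ and $f_j\to\nabla V_0(x)$ in
$L^1_{\rm loc}$. Passing to the limit in \eqref{eq:EL} gives
$\nabla V_0(x)=0$. It follows that $p_j\to0$ in $\W^{m,1}_{\rm loc}$, and hence
in $\mathcal C^{m-1}_{\rm loc}$.

\emph{Step 2: $\dot w_j$ is bounded in $L^2_{\rm loc}$.} We drop the index. Let
$\chi(t)=e^{-\eta|t|}$, where $0<\eta\leq1$, and put
$I=\int_\R\chi|\dot w|^2$. This is finite by periodicity. We have
$|\chi(t\pm\tau_i)-\chi(t)|\leq C\eta\chi(t)$, with $C$ independent of $\eta$.
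Hence (H1) gives
\begin{align*}
\int_\R\chi\,\dot p\cdot\dot w
&=\sum_{i=0}^d\int_\R\chi(t-\tau_i)\Bigl(\frac{d}{dt}K_{w_i}(t)\Bigr)
\cdot\dot w(t-\tau_i)\,dt\\
&\geq(c_0-C\eta)I-C\int_\R\chi|W||\dot X||\dot W| .
\end{align*}
We fix a small $\eta$. Young's inequality then gives
\begin{equation}
\label{eq:weighted}
I\leq C\int_\R\chi\bigl(|\dot p|^2+|W|^2|\dot X|^2\bigr).
\end{equation}
By hypothesis, the $L^2$ norms of $w$, and hence those of $p$, are uniformly
bounded on all intervals of length one.

Suppose first that $m\geq2$. By \eqref{eq:maximal} and (H2), the $L^1$ norm of
$p^{(m)}=\pm f$ on $[t,t+1]$ is at most $C(1+|t|)$. Interpolation gives
$|\dot p(t)|\leq C(1+|t|)$. Taylor's formula at $0$ gives
$|\dot X(t)|\leq C(1+|t|)^{m-1}$. So the right side of \eqref{eq:weighted} is
bounded.

Suppose now that $m=1$. Then $X$ has uniformly bounded oscillation on intervals
of length one. By (H2), $\log(1+V)$ is a Lipschitz function. Hence
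$$
1+V(X(t))\leq C\int_t^{t+1}\bigl(1+V(X(s))\bigr)ds\leq C(1+|t|).
$$
Since $\dot p=-f$ and $\dot X=W$, inequality \eqref{eq:weighted} becomes
$I\leq C+C\int\chi|w|^4$. On each interval of length one,
$$
\|w\|_4^4\leq\|w\|_2^2\|w\|_\infty^2\leq C(1+\|\dot w\|_2).
$$
Summing with the weight $\chi$ and using the Cauchy--Schwarz inequality, we get
$I\leq C(1+I^{1/2})$. So $I$ is bounded in this case too.

\emph{Step 3: the energy.} By Steps 1 and 2, $q_j\to x$ in
$\mathcal C^m_{\rm loc}$. We evaluate \eqref{eq:energy} at $t=0$. The first sum
tends to $0$, and $-F(0)\to V_0(x)$. Each $\phi_i$ tends to $0$ in
$L^1_{\rm loc}$, because $\dot q_j$ and $F_{w_i}$ tend to $0$ locally
uniformly, while $F_{x_i}$ and $\dot w_j$ stay bounded in $L^2_{\rm loc}$. Thus
$E=V_0(x)$.
\end{proof}

\begin{theorem}[Periodic extremals of prescribed energy with time delay]
\label{thm:main}
Assume (H1) and (H2), and let $E>\min V_0$ be a regular value of $V_0$. Then for
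almost every $\tau>0$ there is a nonconstant periodic extremal with energy
exactly $E$.
\end{theorem}

\begin{proof}
Take $0<\mu_1<\mu_2$ and $\Pi=[\mu_1,\mu_2]\times[E,E+1]$. Apply
Theorem~\ref{thm:segment} to the paths
$$
\lambda\mapsto\bigl(\mu_1+\lambda(\mu_2-\mu_1),\ E+\lambda/j\bigr),
\qquad j=1,2,\dots,
$$
and call the resulting functions $D_j$. By Fatou's lemma,
$\liminf_jD_j(\lambda)<\infty$ for almost every $\lambda$. Fix such a
$\lambda$. The corresponding values of $\mu$ and $\tau$ do not depend on $j$.

Along a subsequence we have periodic extremals with energies $E+\lambda/j$,
actions at least $\alpha$, and bounded $\kappa_j$. They satisfy
$$
\int_0^{\tau T_j}|q_j^{(m)}|^2dt=\tau^{1-2m}\kappa_j,\qquad
\langle V([q_j]_\tau)\rangle\leq E+1+C\kappa_j/T_j ,
$$
where the inequality follows from the positivity of the action. Since $E$ is a
regular value, Lemma~\ref{lem:long} shows that $T_j$ is bounded.
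Lemma~\ref{lem:limit} now gives a solution of Problem~\ref{pb}.

This proves the assertion for almost every $\mu\in[\mu_1,\mu_2]$. The interval
was arbitrary, and $\tau=\mu^{-1/m}$.
\end{proof}

\begin{remark}
The null set in Theorem~\ref{thm:main} may depend on $E$. If $F$ has no delayed
arguments, then $\tau$ plays no role and the null set is empty. In particular,
let $m=1$, let $K$ be a smooth Riemannian kinetic energy on $\R^n$, and let
$\{V\leq E\}$ be compact. Motions of energy $E$ stay in this set, so $K$ and $V$
can be modified outside it, and a constant added to $V$ and $E$, to satisfy (H1)
and (H2). We recover the classical existence theorem for natural systems on
$\R^n$.
\end{remark}

\section{Periodic extremals of prescribed energy for every time delay}
\label{sec:every}

In this section $K=K(W)$ is a quadratic form with constant coefficients, and
$K(W)\geq\frac{c_0}{2}|w_0|^2$. Such a form satisfies (H1).

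\begin{theorem}[Superquadratic and subquadratic potentials]
\label{thm:every}
Let $K$ be as above, assume (H2), and let $\tau>0$ be arbitrary.
\begin{itemize}
\item[(i)] Suppose that $X\cdot\nabla V\geq\theta V-C$ for some $\theta>2$, or
that $X\cdot\nabla V\leq\theta V+C$ for some $\theta\in(0,2)$. Then
Problem~\ref{pb} has a solution for almost every $E>\min V_0$.
\item[(ii)] Suppose that $X\cdot\nabla V\geq\theta V$ for some $\theta>2$. Then
Problem~\ref{pb} has a solution for every $E>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\mu=\tau^{-m}$. At an $\infty$-critical pair, the equation
$\partial_yA\cdot y=0$ reads
\begin{equation}
\label{eq:virial}
2\mathcal K=T\langle X\cdot\nabla V\rangle .
\end{equation}

(i) Apply Theorem~\ref{thm:segment} in $\Pi=[\mu,\mu+1]\times[E_1,E_2]$ to the
paths $(\mu+\lambda/j,\ E_1+\lambda(E_2-E_1))$. By Fatou's lemma, for almost
every $E\in[E_1,E_2]$ we obtain $\infty$-critical pairs of $A_{\mu_j,E}$ with
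$\mu_j\to\mu$, bounded $T_j$, and actions in $[\alpha,\beta]$. By
\eqref{eq:virial}, the two hypotheses give, respectively,
$$
\beta\geq(1-2/\theta)\mathcal K_j-CT_j,\qquad
\alpha\leq-(2/\theta-1)\mathcal K_j+CT_j .
$$
In both cases $\kappa_j$ is bounded, and Lemma~\ref{lem:limit} applies.

(ii) Here $\min V_0=V(0)=0$. Use the paths $(\mu+\lambda/j,\ E+\lambda/j)$ in
$\Pi=[\mu,\mu+1]\times[E,E+1]$. They give $\infty$-critical pairs with
parameters tending to $(\mu,E)$ and actions in $[\alpha,\beta]$. By
\eqref{eq:virial}, $\beta\geq(1-2/\theta)\mathcal K_j+ET_j$. So $\kappa_j$ and
$T_j$ are bounded, and Lemma~\ref{lem:limit} applies again.
\end{proof}

It has long been argued in physics that nonlocal Lagrangians have energies that
are unbounded below \cite{EW}. For a class of nonlinear systems, we now show
that all real energies are attained by periodic motions.

We drop (H2). Let $V$ be a polynomial of degree $k\geq4$ with $V(-X)=V(X)$, and
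let $V_k$ be its homogeneous part of degree $k$. Theorem~\ref{thm:noether} and
formula \eqref{eq:dT} remain valid. Let $\mathcal O$ be the space of functions
$y\in\W^{m,2}_{\rm loc}$ with $y(s+\frac12)=-y(s)$.

\begin{problem}[An isoperimetric problem with shift $\sigma$]
Maximize $J_\sigma(y)=\int_0^1V_k([y]_\sigma)\,ds$ over $y\in\mathcal O$,
subject to the constraint
$$
I_\sigma(y)=\int_0^1K([y^{(m)}]_\sigma)\,ds\leq1 .
$$
Denote the maximum by $\Gamma(\sigma)$.
\end{problem}

The admissible functions are bounded in $\W^{m,2}(0,1)$, uniformly in $\sigma$.
Regard the shifts $\rho_i\sigma$ for a moment as independent variables on a
torus. The functional $J$ is continuous when $y$ converges weakly and the shifts
converge, and $I$ is then lower semicontinuous, because $K$ is convex. For fixed
$y$, the functional $I$ is continuous in the shifts. Hence the maximum is
attained, and is a continuous function on the torus. So $\Gamma$ is nonnegative
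and almost periodic.

\begin{theorem}[Infinitely many periodic extremals on every level]
\label{thm:many}
Let $K$ be a quadratic form and $V$ an even polynomial as above, and suppose
that $\Gamma$ is not constant. Then for every $\tau>0$ and every $E\in\R$ there
is a sequence of nonconstant periodic extremals of energy $E$, whose periods
tend to zero and whose amplitudes tend to infinity.
\end{theorem}

\begin{proof}
Choose $\inf\Gamma<g_1<g_2<\sup\Gamma$. By almost periodicity, there are compact
intervals $\Delta$ of bounded length, arbitrarily far to the right, such that
$\Gamma<g_1$ at both ends and $\max_\Delta\Gamma>g_2$. Below, $o(1)$ refers to
the limit $\min\Delta\to\infty$.

Put $\sigma=1/T$ and $\ell=\sigma^{2m/(k-2)}$. By \eqref{eq:A},
$$
A_{\mu,E}(\ell y,1/\sigma)
=\sigma^{-1}\ell^k\bigl(\mu^2I_\sigma(y)-G_\sigma(y)\bigr),\qquad
G_\sigma(y)=\ell^{-k}\int_0^1\bigl(V(\ell[y]_\sigma)-E\bigr)ds .
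$$
Consider the nonempty, weakly compact set
$$
\mathcal D=\{(y,\sigma)\in\mathcal O\times\Delta:
I_\sigma(y)\leq1,\ J_\sigma(y)\geq g_1\}.
$$
At each of its points, $\sigma$ is interior to $\Delta$.

For $(y,\sigma)\in\mathcal D$, the function $r\mapsto\mu^2r^2-G_\sigma(ry)$ is a
polynomial of degree $k$. Its coefficients differ by $o(1)$, uniformly, from
those of $\mu^2r^2-J_\sigma(y)r^k$. So if $\Delta$ is far enough to the right,
it has a unique maximum point on $[0,\infty)$. This point is nondegenerate and
lies in a fixed compact subset of $(0,\infty)$. Moreover, for a constant
$C_*>0$,
\begin{equation}
\label{eq:Phi}
\Phi(y,\sigma):=\sigma^{-1}\ell^k\max_{r\geq0}\bigl(\mu^2r^2-G_\sigma(ry)\bigr)
=\sigma^{-1}\ell^k\bigl(C_*J_\sigma(y)^{-2/(k-2)}+o(1)\bigr).
\end{equation}

The function $\Phi$ is weakly continuous, so it has a minimum point $(y,\sigma)$
on $\mathcal D$. There $I_\sigma(y)=1$, since otherwise replacing $y$ by
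$y/I_\sigma(y)^{1/2}$ would strictly decrease $\Phi$. The factor
$\sigma^{-1}\ell^k$ is a power of $\sigma$, so it varies on $\Delta$ by a factor
$1+o(1)$. Comparing with a point of $\mathcal D$ where $J>g_2$, we get from
\eqref{eq:Phi} that $J_\sigma(y)\geq g_2-o(1)>g_1$. Consequently $(y,\sigma)$ is
an unconstrained local minimum point, in $\mathcal O\times(0,\infty)$, of
$$
(z,\sigma')\longmapsto\max_{r\geq0}A_{\mu,E}(rz,1/\sigma')
=\Phi\bigl(z/I_{\sigma'}(z)^{1/2},\sigma'\bigr).
$$

Let $y_*$ be the multiple of $y$ at which this maximum is attained. The maximum
is unique and nondegenerate, so differentiation in $z$ shows that
$\partial_yA(y_*,1/\sigma)$ vanishes on $\mathcal O$. Since $F$ is even, $p$ and
$f$ change sign after half a period. So the derivative also vanishes on the
functions of period $\frac12$, and \eqref{eq:EL} holds in the sense of
distributions.

Now $f$ is continuous, so $p\in\mathcal C^1$. Each Fourier coefficient of $p$ is
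the corresponding coefficient of $w$ multiplied by a Hermitian matrix whose
eigenvalues are at least $c_0$. Hence $y_*\in Y_\infty$. We may therefore
differentiate in $\sigma'$ as well, and we obtain
$\partial_TA(y_*,1/\sigma)=0$. Thus $y_*$ defines a periodic extremal of energy
$E$ and period $\tau/\sigma$.

Finally, $J_\sigma(y)\geq g_1>0$ implies $\|y_*\|_\infty\geq\ell/C$, and $y_*$
has mean zero. Letting $\min\Delta\to\infty$ gives the sequence.
\end{proof}

\begin{corollary}[One degree of freedom and one delay]
\label{cor:many}
Let $n=d=1$, and let $K$ and $V$ be as above. The conclusion of
Theorem~\ref{thm:many} holds if $V_k(1,1)>0$ and
$$
\frac{V_k(1,1)}{K(1,1)^{k/2}}\neq\frac{V_k(1,-1)}{K(1,-1)^{k/2}} .
$$
\end{corollary}

\begin{proof}
On $\mathcal O$ we have $[y]_1=(y,y)$ and $[y]_{1/2}=(y,-y)$. So $\Gamma(1)$ and
$\Gamma(\frac12)$ are the positive parts of the two quotients, multiplied by the
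same positive constant.
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

In both examples $n=m=d=1$ and $K=\frac12w_0^2$. The first shows that the
exceptional set in Theorem~\ref{thm:main} can be nonempty.

\begin{example}[A harmonic oscillator with no periodic motion of positive energy]
\label{ex:harmonic}
Let $\omega_0\approx4.493$ be the root of $\tan\omega=\omega$ in
$(\pi,3\pi/2)$. Put
$$
b=\sqrt{1+\omega_0^2},\qquad a=b^2+1,\qquad
V(x_0,x_1)=\frac a4(x_0^2+x_1^2)+bx_0x_1 .
$$
Since $a>2b$, the potential is a positive definite quadratic form. So (H1) and
(H2) hold, and every $E>0$ is a regular value of $V_0$. Note that
$b\cos\omega_0=-1$ and $b\sin\omega_0=-\omega_0$.

For $\tau=1$, equation \eqref{eq:EL} is
$$
\ddot q(t)+aq(t)+b\bigl(q(t-1)+q(t+1)\bigr)=0 .
$$
The frequencies of a periodic solution are zeros of
$h(\omega)=\omega^2-a-2b\cos\omega$, and $h(\omega_0)=0$. The minimum of
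$\sin\omega/\omega$ on $(0,\infty)$ is $-1/b$, and it is attained only at
$\omega_0$. Hence $h'(\omega)=2(\omega+b\sin\omega)>0$ for all positive
$\omega\neq\omega_0$. So $\pm\omega_0$ are the only real zeros of $h$, and the
periodic extremals are the functions $q(t)=R\cos(\omega_0t+\varphi)$. For these,
$$
\langle K\rangle=\frac{R^2\omega_0^2}{4},\qquad
\langle V\rangle=\frac{R^2}{4}(a+2b\cos\omega_0)=\frac{R^2\omega_0^2}{4},\qquad
\langle\phi_1\rangle=-\frac{R^2}{2}b\,\omega_0\sin\omega_0
=\frac{R^2\omega_0^2}{2}.
$$
By \eqref{eq:mean},
$$
\En=\langle K\rangle+\langle V\rangle-\langle\phi_1\rangle=0
$$
for every amplitude $R$. So for $\tau=1$, Problem~\ref{pb} has no solution on
any positive level, although each of these levels has one for almost every
$\tau$. Since $X\cdot\nabla V=2V$, the example also shows that $\theta=2$ cannot
be allowed in either part of Theorem~\ref{thm:every}.
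\end{example}

\begin{example}[Wave trains in a nonlinear lattice]
Let $U$ and $\Psi$ be nonnegative polynomials, with $U$ nonconstant. Put
$V(x_0,x_1)=U(x_0)+\Psi(x_0-x_1)$. Then (H2) holds. A function $q$ is an
extremal exactly when $u_j(t)=q(t+j\tau)$ solves the lattice equations
$$
\ddot u_j=\Psi'(u_{j+1}-u_j)-\Psi'(u_j-u_{j-1})-U'(u_j),\qquad j\in\mathbb Z .
$$
Let $E$ be a regular value of $U+\Psi(0)$ above its minimum. By
Theorem~\ref{thm:main}, for almost every speed $1/\tau$ the lattice has a
periodic travelling wave whose profile has Noether energy $E$. No convexity of
$U$ or $\Psi$ is needed.

Now take $U(x)=x^4/4$ and $\Psi(z)=\varepsilon z^4/4$. For $\varepsilon=0$,
each positive level carries one periodic motion, up to time translation, and the
negative levels are empty. For $\varepsilon>0$ we have $V_4(1,1)=\frac14$ and
$V_4(1,-1)=\frac14+4\varepsilon$. By Corollary~\ref{cor:many}, every real level
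then carries infinitely many periodic motions, for every $\tau>0$ and however
small $\varepsilon$ is.
\end{example}

\end{document}
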